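# Lifted Inference under Approximate Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted inference is efficient because indistinguishable objects can be counted instead of enumerated. Learned models are rarely exactly symmetric, and the known error bounds for symmetrising them grow exponentially with the number of factors. We determine how much asymmetry tractable inference can tolerate. A factor graph is called $\varepsilon$-exchangeable if swapping the values of two random variables of the same group changes the probability of any assignment by a factor of at most $1+\varepsilon$. For factors of arity at most $d$, combined with an arbitrary counting factor, we prove that the critical tolerance is $\Theta(1/d)$, independently of the domain size and of the number and strength of the factors. For $\varepsilon\le c/d$, every conditional query can be answered to any relative accuracy in the time of exact lifted inference, up to a polynomial factor. For $\varepsilon\ge(4+o(1))/d$, even a crude approximation of one marginal is NP-hard. For positive pairwise models with one group and any fixed range, the threshold is exactly $\varepsilon=e^4-1$. As a consequence, two-variable Markov logic remains approximable in polynomial time under object-dependent weights.

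## 1 Introduction

Probabilistic inference in a factor graph (FG) is intractable in general, and symmetry is one of the few properties that make densely connected models tractable. If the random variables (randvars) fall into a few groups of interchangeable members, the probability of an assignment depends only on how often each value occurs in each group. Inference then reduces to a sum over polynomially many counts. Potentials estimated from data, however, break the symmetry. One remedy is to restore it by averaging similar potentials. This leaves a bias that further computation cannot reduce, and the guarantees on the bias weaken with every factor that is averaged. They are therefore weakest for large domains, where lifting matters most. In this paper, we ask whether a nearly symmetric model is itself tractable, and how near it has to be.

**Previous work.** Lifted inference originates with Poole [1], and counting representations with Milch et al. [2]. Two-variable models admit exact inference in time polynomial in the domain size [3]. Niepert and Van den Broeck [4] identified exact exchangeability as the source of such results. Exact algorithms extend to asymmetries of bounded treewidth [5]. For general asymmetric models, approximate symmetries have been used as Metropolis proposals [6], without a polynomial bound on the running time.

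Our starting point is the work of Luttermann et al. [7], which builds on [8]. They define $\varepsilon$-commutative factors and show that symmetrising $k$ of them distorts probabilities by a factor of at most $(1+\varepsilon)^{2k}$. They also give a sharp refinement, which is still exponential in $k$. Moreover, they show that $\varepsilon$-commutativity for all pairs of arguments does not imply it for their union. We assume only this weak pairwise property, for the product of all factors.

Related sampling results concern weak interactions. Anari et al. [9] prove rapid mixing on the Boolean cube when the log-density has a small Hessian. Combined with Markov's polynomial inequality, this covers degree $d$ and Lipschitz constant $O(1/d^2)$. Barvinok [10] bounds the sum of the Lipschitz constants of the individual factors at a randvar, which excludes cancellation between factors. Spectral conditions are known for approximately low-rank Ising models [11] and for Ising models with fixed magnetisation [12]. Caputo [13] analyses random transpositions with unary weights. Our hardness result for the pairwise normalisation constant also follows from Sly and Sun [14]. Further sources of techniques are credited where they are used.

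**Our contributions.** We introduce $\varepsilon$-exchangeability and prove three results.

1. For arity $d$ and $\varepsilon\le c/d$, with $c$ an absolute constant, inference to any relative accuracy costs only a polynomial factor more than in an exactly symmetric model (Theorem 1).
2. For positive pairwise models with one group and a fixed range, polynomial time suffices for every fixed $\varepsilon<e^4-1\approx53.6$ (Theorem 2).
3. Inference is NP-hard once $\ln(1+\varepsilon)>4/D$, where $D$ is the largest odd integer below $d$ (Theorem 3). Hence Theorem 1 is optimal up to a constant factor, and Theorem 2 is sharp.

The key step for Theorem 1 improves the $1/d^2$ condition above to the optimal order $1/d$.

**Structure of this paper.** Section 2 fixes notation and lists the known results we use. Section 3 defines $\varepsilon$-exchangeability, gives the two algorithms, and proves optimality. Section 4 derives consequences for lifted models. The longer proofs are in Appendix A.

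## 2 Background

An FG $M$ over randvars $R_1,\dots,R_n$ with finite ranges defines $P_M(x)=\psi(x)/Z$. Here $\psi$ is the product of its non-negative factors and $Z=\sum_x\psi(x)$. The randvars are partitioned into *groups*, each with a common range. Let $\Pi$ be the group of permutations of $\{1,\dots,n\}$ that preserve every group, and write $x^\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$. A *swap* is a transposition in $\Pi$.

**Definition 1 (Symmetry Set, Counting Factor, Arity).** A *symmetry set* is an orbit $O=\{x^\pi\mid\pi\in\Pi\}$, and its *weight* is $Z_O=\sum_{x\in O}\psi(x)$. A *counting factor* is a factor over all randvars that is constant on every symmetry set and can be evaluated in polynomial time. An FG has *arity $d$* if it consists of a counting factor and any number of *local factors*, each given as a table of rationals with at most $d$ arguments.

Let $K$ be the number of symmetry sets. For $r$ groups with ranges of size at most $q$, we have $K\le(n+1)^{rq}$. If $\psi$ is constant on symmetry sets, exact inference takes time $K\cdot\mathrm{poly}(|M|)$ [4].

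An *FPRAS* is a randomised algorithm that, given $\delta$, returns a value within a factor $e^{\pm\delta}$ of its target with probability at least $3/4$, in time polynomial in the input size and $1/\delta$. Taking medians makes the failure probability exponentially small.

For a positive distribution $\mu$ on a finite product space, put $\mathcal E_\mu(\varphi)=\sum_i\mathbb E_\mu\mathrm{Var}_\mu(\varphi\mid x_{-i})$. We say that $\mu$ has *gap* $\gamma$ if $\gamma\mathrm{Var}_\mu\varphi\le\mathcal E_\mu(\varphi)$ for all $\varphi$. The Gibbs sampler on $n$ coordinates then has spectral gap at least $\gamma/n$. We write $\mathrm{osc}\,\varphi=\max\varphi-\min\varphi$ and use the following known facts.

- **(F1) Path coupling [15, Chs. 13, 14].** Suppose that any change of one coordinate moves the conditional distributions of the other coordinates by total variation distances summing to at most $\alpha<1$. Then $\mu$ has gap $1-\alpha$.
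- **(F2) Sampling and counting [15, Ch. 12], [16].** A lazy reversible chain with spectral gap $\lambda$ is within distance $\delta$ of its stationary distribution $\mu$ after $\lambda^{-1}\ln(1/(\delta\min\mu))$ steps. Suppose that $f$ is a function on a set of known size, $\mathrm{osc}\,f$ is polynomially bounded, and the distributions proportional to $e^{bf}$, $b\in[0,1]$, can be sampled approximately in polynomial time. Then $\sum e^f$ has an FPRAS.
- **(F3) Concentration [17].** Suppose that $\mu$ has gap $\gamma$ and that changing coordinate $k$ changes $Y$ by at most $L_k$, with $\sum_kL_k^2\le v$. Then $\mathbb E\exp(|Y-\mathbb EY|/(C\sqrt v))\le C$, where $C$ depends only on $\gamma$.
- **(F4) Brascamp–Lieb [18].** A density $e^{-H}$ on Euclidean space with $\nabla^2H\succeq\kappa I$, $\kappa>0$, satisfies $\mathrm{Var}\,\varphi\le\kappa^{-1}\mathbb E|\nabla\varphi|^2$.
- **(F5) Polynomial inequalities.** If a real polynomial $p$ of degree at most $k$ satisfies $|p|\le1$ on $[-1,1]^N$, then at every point $z$ of this cube
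$$\sum_i|\partial_ip(z)|\le k^2,\qquad\sum_i\sqrt{1-z_i^2}\,|\partial_ip(z)|\le k.$$
The first bound is due to Sarantopoulos [19]; see also [20]. The second is Bernstein's inequality for $t\mapsto p((\cos(\arccos z_i\pm t))_i)$.

## 3 Approximate Exchangeability

Commutativity of the individual factors cannot by itself give tractability, since every edge factor of an Ising model is commutative. We therefore place the condition on their product.

**Definition 2 ($\varepsilon$-Exchangeable FG).** Let $\varepsilon\ge0$. An FG is *$\varepsilon$-exchangeable* if $\psi(x^\tau)\le(1+\varepsilon)\psi(x)$ for all assignments $x$ and all swaps $\tau$. Throughout, $\eta=\ln(1+\varepsilon)$.

For $\varepsilon\le1$, this says that $\psi$ is $\varepsilon$-commutative in the sense of [7] with respect to every pair of randvars in the same group. The definition does not restrict the symmetric part of the model, which may contain hard constraints and produce many modes.

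**Example 1.** Start from an exactly exchangeable FG in which every randvar occurs in at most $\Delta$ local factors. Multiply each of their potentials by an arbitrary number in $[1,1+\varepsilon_0]$. A swap affects at most $2\Delta$ local factors, so the result is $\varepsilon$-exchangeable with $1+\varepsilon=(1+\varepsilon_0)^{2\Delta}$.

For instance, connect the competences of $n$ employees by one copy of a positive commutative factor per pair, and let $\varepsilon_0=1/n$. The bound of [7] allows an error of $e^{\Theta(n)}$, and probabilities inside one symmetry set can indeed differ by that much. Yet $1+\varepsilon\le e^2$, so Theorem 2 answers every query to any accuracy in polynomial time.

### 3.1 Sampling within a Symmetry Set

We enumerate the symmetry sets, as exact lifted inference does, and estimate the weight of each by a Markov chain that performs swaps. Disjoint swaps generate a Boolean cube, so we begin with distributions on the cube.

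**Lemma 1.** *There is an absolute constant $\beta_0>0$ with the following property. Let $f$ be a multilinear polynomial of degree at most $d$ with $|\partial_if|\le L$ on $\{\pm1\}^N$ for all $i$. If $dL\le\beta_0$ or $(d-1)^2L\le1/20$, then the distribution proportional to $e^f$ has gap $19/20$.*

The proof is in Appendix A.1. Its difficulty is that the Hessian of $f$ can have norm of order $d^2L\gg1$. We smooth $e^f$ by the heat flow and bound the Hessian of its logarithm by an integrable function of time. The first two cumulants of $f$ are treated as explicit polynomials, and the remainder is controlled by a maximum principle.

To pass from cubes to $\Pi$, give each swap $\tau$ in a group of size $\ell$ the rate $p_\tau=1/(4\ell)$.

**Lemma 2.** *There is a random set $\mathcal M$ of pairwise disjoint swaps such that $\Pr(\tau\in\mathcal M)=p_\tau$ for all $\tau$, and $\Pr(\tau,\tau'\in\mathcal M)=p_\tau p_{\tau'}$ for all disjoint $\tau,\tau'$.*

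*Proof.* Treat the groups independently. In a group of size $\ell\ge2$, choose a uniform matching with a random number $Y$ of edges. By symmetry, it suffices that $\mathbb EY=(\ell-1)/8$ and
$$\frac{\mathbb EY(Y-1)}{(\mathbb EY)^2}=\frac{\binom{\ell-2}2}{\binom\ell2}=1-\frac1k,\qquad k:=\frac{\ell(\ell-1)}{4\ell-6}.$$
We have $\max(1,\ell/4)\le k\le\lfloor\ell/2\rfloor$, so $\lfloor k\rfloor\ge\ell/8$. Hence there are binomial distributions with $\lfloor k\rfloor$ and $\lceil k\rceil$ trials that both have mean $(\ell-1)/8$. For $j$ trials, the quotient on the left is $1-1/j$. A mixture of the two distributions therefore works. ∎

Fix $x$ with $\psi(x)>0$. Then $\psi$ is positive on the whole symmetry set of $x$. For $b\in[0,1]$, let $\mu(\pi)\propto\psi(x^\pi)^b$ on $\Pi$. Let $D_\tau\varphi$ be $\varphi$ minus its conditional expectation given the pair $\{\pi,\pi\tau\}$. Each $D_\tau$ is an orthogonal projection in $L^2(\mu)$. Put $\mathcal L=\sum_\tau p_\tau D_\tau$.

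**Lemma 3.** *Suppose that $M$ is $\varepsilon$-exchangeable of arity $d$, that $\eta\le1/10$, and that $L=\eta/2$ satisfies one of the two conditions of Lemma 1. Then every non-zero eigenvalue of $\mathcal L$ is at least $1/150$.*

*Proof.* We bound $\mathcal L^2$ from below by a multiple of $\mathcal L$, following Knabe [21] and Caputo [13]. In [13], disjoint swaps give commuting projections. Here they do not, and Lemmas 1 and 2 take the place of that fact. For a set $S$ of swaps, write $\mathcal L_S=\sum_{\tau\in S}D_\tau$.

*Disjoint swaps.* Each left coset of the subgroup generated by $\mathcal M$ is a cube, with one sign for each swap. On this cube, the counting factor is constant and every local factor depends on at most $d$ signs. Thus $\ln\mu$ has degree at most $d$, and its partial derivatives are bounded by $\eta/2$. Lemma 1 gives $\mathcal L_{\mathcal M}^2\succeq\frac{19}{20}\mathcal L_{\mathcal M}$. Taking expectations with Lemma 2 yields
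$$\sum_{\tau,\tau'\text{ disjoint}}p_\tau p_{\tau'}D_\tau D_{\tau'}\succeq-\tfrac1{20}\mathcal L.\tag{1}$$

*Overlapping swaps.* Let $T$ consist of the three swaps among three randvars of a group. On each left coset of the subgroup they generate, they form the graph $K_{3,3}$, whose Laplacian has gap $3$. The values of $\mu$ on the coset differ by a factor of at most $e^{2\eta}$. An edge $\{\pi,\pi'\}$ contributes
$$\frac{\mu(\pi)\mu(\pi')}{\mu(\pi)+\mu(\pi')}(\varphi(\pi)-\varphi(\pi'))^2$$
to $\langle\varphi,\mathcal L_T\varphi\rangle$, and the coefficient is at least half the minimum of $\mu$ on the coset. So $\mathcal L_T^2\succeq\gamma\mathcal L_T$ with $\gamma=\frac32e^{-1/5}>1.228$.

In a group of size $\ell$, every swap lies in $\ell-2$ such triples, and two distinct overlapping swaps lie in exactly one. Hence, within this group,
$$\sum_{\tau,\tau'\text{ not disjoint}}D_\tau D_{\tau'}=\sum_\tau D_\tau+\sum_T(\mathcal L_T^2-\mathcal L_T)\succeq\bigl(1+(\gamma-1)(\ell-2)\bigr)\sum_\tau D_\tau\succeq(\gamma-1)\ell\sum_\tau D_\tau.$$
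Multiply by $(4\ell)^{-2}$, sum over the groups, and add (1). This gives $\mathcal L^2\succeq\bigl(\frac{\gamma-1}4-\frac1{20}\bigr)\mathcal L\succeq\frac1{150}\mathcal L$. ∎

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for $\varepsilon$-exchangeable FGs of arity $d\ge2$ with*
$$\varepsilon\le\max\Bigl\{\frac cd,\ \frac1{10(d-1)^2}\Bigr\}.$$
*The weight of any given symmetry set has an FPRAS. Consequently, $Z$ and every conditional probability $P_M(x_A\mid x_E)$ can be approximated within $e^{\pm\delta}$ in randomised time $K\cdot\mathrm{poly}(|M|,1/\delta)$. The groups, the ranges and the sets $A,E$ are arbitrary.*

*Proof.* Take $c=\min(2\beta_0,1/5)$, so that Lemma 3 applies. Choose $x\in O$. If $\psi(x)=0$, then $Z_O=0$. Otherwise,
$$Z_O=\frac{|O|}{|\Pi|}\sum_{\pi\in\Pi}\psi(x^\pi).$$
Since $\sum_\tau p_\tau\le n/8$, the operator $I-\mathcal L/n$ is a lazy reversible Markov chain. A step chooses $\tau$ with probability $p_\tau/n$ and resamples between $\pi$ and $\pi\tau$. Swaps generate $\Pi$, so the spectral gap is at least $1/(150n)$. Every permutation is a product of at most $n$ swaps, so $\ln\psi$ has oscillation at most $n\eta$ on $O$. Now (F2) gives the FPRAS, and summing over $O$ gives $Z$.

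Substituting values for some randvars leaves an $\varepsilon$-exchangeable FG of arity $d$ on the others, with at most $K$ symmetry sets. A conditional probability is the quotient of the normalisation constants of two such FGs. ∎

### 3.2 The Exact Threshold for Pairwise Factors

For $d=2$, a different algorithm reaches the exact threshold. It first splits the group into boundedly many parts, so that all strong interactions become functions of the counts in these parts.

In this subsection, $M$ has one group with range $\{1,\dots,q\}$, arity two and positive potentials. We fix $q$, the value $\eta<4$, and a bound on the number of parts of a given partition $\mathcal P_0$ of the randvars. Implied constants depend only on these quantities. Put $\alpha=(\eta+4)/8<1$.

The logarithm of the product of the local factors has the form
$$f(x)=\sum_ih_i(x_i)+\sum_{i<k}J_{ik}(x_i,x_k),\qquad J_{ki}=J_{ik}^\top,\quad J_{ii}=0.$$
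For a $q\times q$ matrix $J$, let $w^{ab}(J)=\mathrm{osc}(J(a,\cdot)-J(b,\cdot))$. Let $X\in\{0,1\}^{nq}$ be the indicator vector of $x$, so $X_{i,a}=1$ exactly if $x_i=a$. For a partition $\mathcal P$, the *count vector* $N(x)$ records how often each value occurs in each part.

**Lemma 4.** *In polynomial time, one can find a refinement $\mathcal P$ of $\mathcal P_0$ with $O(1)$ parts and a function $g=g_0+\frac12X^\top BX$ such that $f-g$ depends only on the count vector of $\mathcal P$, and:*

1. *$g_0$ is pairwise, and its interactions satisfy $\sum_kw^{ab}(J'_{ik})\le4\alpha$ for all $i,a,b$.*
2. *$B$ is symmetric with $\|B\|_{\mathrm{op}}\le(1-\alpha)/4$.*
3. *The unary terms of $g$ have oscillation $O(1)$, and at every randvar the maximum absolute values of its pair terms sum to $O(1)$.*

Once the counts are removed, the remaining model is weakly dependent.

**Lemma 5.** *For all $\theta\in\mathbb R^{nq}$ and $b\in[0,1]$, the distribution proportional to $\exp(bg+\theta\cdot X)$ has gap $(1-\alpha)/2$. This remains true if each randvar is restricted to a non-empty subset of its range.*

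To impose a count vector $\mathbf c=(c_{p,a})$, we tilt the distribution and use rejection, as Davies and Perkins [22] do for independent sets of a given size. Restrict the range in part $p$ to the values with $c_{p,a}\ge1$. On the resulting space, let $\mu_\theta(x)=e^{g(x)+\theta\cdot N(x)}/Z(\theta)$.

**Lemma 6.** *For every count vector $\mathbf c$, there is a $\theta$ with entries $O(\ln n)$ such that $\mu_\theta(N=\mathbf c)\ge n^{-O(1)}$.*

The three lemmas are proved in Appendices A.2 to A.4.

**Theorem 2.** *Fix $q$ and $\varepsilon<e^4-1$. For $\varepsilon$-exchangeable FGs with one group, range size $q$, arity two and positive potentials, $Z$ and all conditional probabilities have an FPRAS. More generally, so does the total weight of the assignments with any prescribed count vector on a given partition with a bounded number of parts.*

*Proof.* Apply Lemma 4. There are $n^{O(1)}$ count vectors of $\mathcal P$, and each determines both $f-g$ and the counting factor. It therefore suffices to approximate
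$$\sum_{x:N(x)=\mathbf c}e^{g(x)}=e^{-\theta\cdot\mathbf c}\,Z(\theta)\,\mu_\theta(N=\mathbf c)$$
for every $\mathbf c$. Rounding the vector $\theta$ of Lemma 6 to multiples of $1/n$ changes all probabilities by a bounded factor. So one of $n^{O(1)}$ grid points satisfies $\mu_\theta(N=\mathbf c)\ge n^{-O(1)}$.

By Lemma 5 and (F2), we can sample at every grid point. With polynomially many samples, the point at which $N=\mathbf c$ occurs most often also satisfies such a bound, with high probability. Fresh samples then estimate $\mu_\theta(N=\mathbf c)$ to relative accuracy $\delta$, and (F2) estimates $Z(\theta)$.

For conditional probabilities, partition the randvars according to their observed values. The observation is then an event determined by counts. ∎

The degree of the polynomial in Theorem 2 depends on $q$ and $\varepsilon$ and is large. We have not tried to optimise it.

### 3.3 Optimality of the Bounds

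The derivative of a Chebyshev polynomial is large compared with its values. This allows a small asymmetry to create a phase transition in each of many blocks of randvars, and the phases can encode a cut.

**Theorem 3.** *Let $d\ge2$, let $D$ be the largest odd integer below $d$, and let $\ln(1+\varepsilon)>4/D$. Consider $\varepsilon$-exchangeable FGs of arity $d$ with one group, Boolean range and positive potentials. There is a $c'>0$ such that approximating $Z$ within a factor $e^{c'n}$ is NP-hard. Approximating one marginal probability, without evidence, within additive error $1/10$ is NP-hard under Turing reductions.*

*Proof.* For a graph $(V,E)$ with $N$ vertices and maximum degree three, put
$$\mathrm{OPT}=\max_{z\in\{\pm1\}^V}\Bigl(-\sum_{uv\in E}z_uz_v\Bigr)=2\,\mathrm{maxcut}-|E|\in[0,3N/2].$$
Maximum cut is APX-hard on such graphs [23]. Hence, for some $\alpha_0\in(0,1)$, it is NP-hard to approximate OPT within $\alpha_0N$.

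Choose $\lambda\in(1/D,\eta/4)$. With $T_D$ the Chebyshev polynomial, let
$$U(t)=\lambda(-1)^{(D-1)/2}\int_0^tT_D(s)\,ds.$$
Then $U$ is even, has degree $D+1\le d$, and satisfies $|U'|\le\lambda$ on $[-1,1]$ and $U''(0)=\lambda D>1$. Let $H(t)$ be the entropy of a sign with mean $t$, and put $W=U+H$. Since $H''(0)=-1$, the even function $W$ does not attain its maximum $W_*$ at zero. Let $t_*>0$ be its largest maximiser, and set $\zeta=\alpha_0t_*^2/18$. Choose $\kappa>0$ so small that $4(\lambda+3\kappa)<\eta$ and
$$W(t)\le W_*-3\kappa\quad\text{whenever }t_*+\zeta\le|t|\le1.$$

For each vertex $v$, take a block of $m$ randvars with range $\{\pm1\}$ and average $t_v$. Thus $n=mN$. Define
$$\ln\psi(x)=m\Bigl(\sum_vU(t_v)-\kappa\sum_{uv\in E}t_ut_v\Bigr).$$
Expanding into monomials gives an FG of arity $d$. Changing one randvar changes $\ln\psi$ by at most $2(\lambda+3\kappa)$, so any swap changes it by less than $\eta$.

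Let $\Psi(t)=\sum_vW(t_v)-\kappa\sum_{uv\in E}t_ut_v$ on $[-1,1]^V$. The entropy estimate for binomial coefficients gives $\ln Z=m\max\Psi+O(N\ln m)$. Moreover,
$$NW_*+\kappa t_*^2\,\mathrm{OPT}\le\max\Psi\le NW_*+\kappa(t_*+\zeta)^2\,\mathrm{OPT}.$$
For the lower bound, take $t=t_*z$ with an optimal $z$. For the upper bound, clip every $t_v$ to $[-t_*-\zeta,t_*+\zeta]$. Each clipped vertex changes the edge term by at most $3\kappa$ and has $W(t_v)\le W_*-3\kappa$. On the clipped box, the multilinear edge term is maximal at a corner.

The two bounds differ by at most $\kappa t_*^2\alpha_0N/4$. Fix $m$ so large that the term $O(N\ln m)$ is at most $c'n$, where $c'=\kappa t_*^2\alpha_0/4$. An estimate of $\ln Z$ within $c'n$ then determines OPT within $3\alpha_0N/4$.

The coefficients of the monomials come from a fixed finite list, and every randvar occurs in boundedly many monomials. Replacing the coefficients by sufficiently close logarithms of rationals therefore preserves both $\varepsilon$-exchangeability and the reduction.

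Finally, all monomials have even degree, so $\psi(x)=\psi(-x)$. Add a counting factor that raises the weight of the all-plus assignment by $\Lambda$ and leaves all other weights unchanged. The FG stays $\varepsilon$-exchangeable, and now
$$P(R_1=-1)=\frac{Z}{2(Z+\Lambda)}.$$
Let $\Lambda$ increase through the powers of two from $2^{-Cn}$ to $2^{Cn}$, for a sufficiently large constant $C$. The first $\Lambda$ for which an estimate with error $1/10$ falls below $1/4$ satisfies $3Z/7\le\Lambda\le14Z/3$. ∎

The result extends to every fixed range size $q\ge2$. Map the range onto $\{\pm1\}$ and add identical unary factors that give both preimages total weight one. Unless $\mathrm{NP}=\mathrm{RP}$, the threshold for pairwise models is thus $e^4-1$ for every $q\ge2$.

## 4 Consequences for Lifted Models

The weights $Z_O$ define a lifted model consisting of a single counting factor, $\psi^*(x)=Z_O/|O|$ for $x\in O$. This is the mean symmetrisation of [7], applied to the whole product instead of each factor.

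**Corollary 1.** *Under the assumptions of Theorem 1 or 2, one can compute, in randomised time $K\cdot\mathrm{poly}(|M|,1/\delta)$, an exactly exchangeable model $M'$ with $K$ potentials such that, for every set $A$ of randvars and every $x_A$,*
$$e^{-\delta}(1+\varepsilon)^{-|A|}P_M(x_A)\le P_{M'}(x_A)\le e^{\delta}(1+\varepsilon)^{|A|}P_M(x_A).$$

*Proof.* Under $\psi^*$, the probability of the event $R_A=x_A$ is the average over $\pi\in\Pi$ of $P_M(R_{\pi(i)}=x_i\text{ for all }i\in A)$. Each of these events arises from the original one by at most $|A|$ swaps. It remains to estimate every $Z_O$ within $e^{\pm\delta/2}$. ∎

The exponent is now the size of the query, and the number of factors has disappeared. The guarantee holds even though the two full joint distributions may differ by a factor of $e^{\Omega(n)}$.

Our second consequence is a robust form of the tractability of marginal inference in two-variable Markov logic [3, 4].

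**Corollary 2.** *Fix $\varepsilon<e^4-1$ and a finite set of quantifier-free, constant-free formulas with at most two logical variables over unary and binary predicates. Give every grounding its own positive rational multiplicative weight. Suppose that exchanging the names of two objects changes the probability of every world by a factor of at most $1+\varepsilon$. Then conditional queries involving any number of unary literals and a bounded number of binary literals have an FPRAS.*

*Proof.* Let $x_i$ collect the truth values of the atoms that mention only object $i$. Every other atom belongs to a unique pair of objects, and every ground formula involves at most one pair. Summing out these other atoms therefore leaves a positive pairwise FG with a bounded range. The bound on swaps survives the summation, so Theorem 2 applies.

Partition the objects according to the unary literals imposed on them. Make each object occurring in a binary literal a part of its own. Imposing the literals then multiplies $\psi(x)$ by an explicit non-negative function of the count vector. The last statement of Theorem 2 approximates the numerator and the denominator of the query. ∎

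## 5 Conclusion

Tractability through exchangeability survives an amount of asymmetry that does not shrink with the domain size. Measured by the effect of one swap, the tolerance is $\Theta(1/d)$ for arity $d$. For positive pairwise models with one group and a fixed range, it is exactly $e^4-1$. Thus pairwise $\varepsilon$-commutativity of the joint distribution suffices for inference of arbitrary accuracy, although it does not extend to larger sets of arguments.

We have not determined the exact constant for $d\ge3$, nor the complexity at $\varepsilon=e^4-1$. It would also be useful to have a practical algorithm throughout the range of Theorem 2.

## References

1. Poole, D.: First-order probabilistic inference. IJCAI (2003)
2. Milch, B., Zettlemoyer, L., Kersting, K., Haimes, M., Kaelbling, L.: Lifted probabilistic inference with counting formulas. AAAI (2008)
3. Van den Broeck, G.: On the completeness of first-order knowledge compilation for lifted probabilistic inference. NIPS (2011)
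4. Niepert, M., Van den Broeck, G.: Tractability through exchangeability: a new perspective on efficient probabilistic inference. AAAI (2014)
5. Kůla, V., Kuang, Q., Wang, Y., Wang, Y., Kuželka, O.: Tractable weighted first-order model counting with bounded treewidth binary evidence. arXiv:2511.09174 (2025)
6. Van den Broeck, G., Niepert, M.: Lifted probabilistic inference for asymmetric graphical models. AAAI (2015)
7. Luttermann, M., Speller, J., Braun, T., Gehrke, M., Möller, R.: Lifted model construction under approximate commutativity. arXiv:2608.24713 (2026)
8. Luttermann, M., et al.: Approximate lifted model construction. IJCAI (2025)
9. Anari, N., Jain, V., Koehler, F., Pham, H.T., Vuong, T.-D.: Universality of spectral independence with applications to fast mixing in spin glasses. arXiv:2307.10466 (2023)
10. Barvinok, A.: On the zeros of partition functions with multi-spin interactions. arXiv:2406.04179 (2024)
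11. Koehler, F., Lee, H., Risteski, A.: Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907 (2022)
12. Bauerschmidt, R., Bodineau, T., Dagallier, B.: Kawasaki dynamics beyond the uniqueness threshold. arXiv:2310.04609 (2023)
13. Caputo, P.: On the spectral gap of the Kac walk and other binary collision processes. arXiv:0807.3415 (2008)
14. Sly, A., Sun, N.: The computational hardness of counting in two-spin models on d-regular graphs. FOCS (2012)
15. Levin, D., Peres, Y.: Markov Chains and Mixing Times, 2nd edn. AMS (2017)
16. Štefankovič, D., Vempala, S., Vigoda, E.: Adaptive simulated annealing: a near-optimal connection between sampling and counting. J. ACM 56 (2009)
17. Aida, S., Stroock, D.: Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. Math. Res. Lett. 1 (1994)
18. Brascamp, H., Lieb, E.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal. 22 (1976)
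19. Sarantopoulos, Y.: Bounds on the derivatives of polynomials on Banach spaces. Math. Proc. Cambridge Philos. Soc. 110 (1991)
20. Filmus, Y., Hatami, H., Keller, N., Lifshitz, N.: On the sum of the $L_1$ influences of bounded functions. Israel J. Math. 214 (2016)
21. Knabe, S.: Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. J. Stat. Phys. 52 (1988)
22. Davies, E., Perkins, W.: Approximately counting independent sets of a given size in bounded-degree graphs. arXiv:2102.04984 (2021)
23. Alimonti, P., Kann, V.: Some APX-completeness results for cubic graphs. Theoret. Comput. Sci. 237 (2000)
24. Bauerschmidt, R., Bodineau, T., Dagallier, B.: Stochastic dynamics and the Polchinski equation: an introduction. Probab. Surv. 21 (2024)
25. Chen, Y., Eldan, R.: Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS (2022)
26. Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica 19 (1999)
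27. Bilu, Y., Linial, N.: Lifts, discrepancy and nearly optimal spectral gap. Combinatorica 26 (2006)
28. Bauerschmidt, R., Bodineau, T.: A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal. 276 (2019)

## A Detailed Proofs

### A.1 Proof of Lemma 1

Changing $x_j$ moves the conditional distribution of $x_i$ by at most $|\partial_i\partial_jf(x)|$. By (F5), these quantities sum over $i$ to at most $(d-1)^2L$. So (F1) settles the case $(d-1)^2L\le1/20$.

Now let $\beta=dL\le\beta_0\le1$, with $L>0$. We prove a gap of $e^{-O(\beta)}$, where all implied constants in this subsection are absolute. Deriving a gap from Hessian bounds along a smoothing flow is the approach of [24, 25]. The main work here is the Hessian bound.

Identify functions on $\{\pm1\}^N$ with their multilinear extensions. Thus $\varphi(m)=\mathbb E_m\varphi$, where $\mathbb E_m$ refers to independent signs with mean $m\in[-1,1]^N$. Subscripts on functions denote partial derivatives, and a subscript $s\in[-1,1]^N$ denotes the derivative $\sum_ks_k\partial_k$. For $t\ge0$, put
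$$\rho=e^{-t},\qquad\sigma=\sqrt{1-\rho^2}+1/d,\qquad\omega(m)=\max_i\sqrt{1-m_i^2}.$$
We repeatedly use
$$\sigma\le2,\qquad L\le\beta\sigma,\qquad\int_0^t\frac{\rho(t')^2}{\sigma(t')}\,dt'\le\sqrt{1-\rho(t)^2}\le\min(1,\sigma(t)).\tag{2}$$

**Step 1: a weighted Bernstein inequality.** *Fix $t$. Let $p$ be a polynomial of degree at most $2d$ with $|p(m)|\le A(1+\omega(m)/\sigma)$ on $[-1,1]^N$. Then at every point $\rho x$ with $x\in\{\pm1\}^N$,*
$$\sum_i|p_i|=O(Ad/\sigma),\qquad\sum_i|p_{is}|=O(Ad^2/\sigma^2).\tag{3}$$

By changing signs, assume $x=\mathbf1$. First let $s\in[0,1]^N$, and put $Q(y)=p(\rho\mathbf1+(y-\rho)s)$. For $y\in[-1,1]$, every coordinate of the argument lies between $\rho$ and $y$. Hence $\omega\le\sqrt2\,\sigma+\sqrt{2(1-y)}$ there.

Write a complex $y$ as $(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$, and set $G=1+(1-\zeta^{-1})/\sigma$. We have $|1-\zeta^{-1}|^2=2|y-1|/|\zeta|$. Since $\mathrm{Re}(1-\zeta^{-1})\ge0$, we also have $|G|\ge\max(1,|1-\zeta^{-1}|/\sigma)$. So $|Q|\le4A|G|$ for $|\zeta|=1$. The function $Q/(\zeta^{2d}G)$ is holomorphic on $|\zeta|\ge1$, including at infinity. The maximum modulus principle gives
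$$|Q(y)|\le4A|\zeta|^{2d}|G|\quad\text{for all complex }y.$$

Consider the disc $|y-\rho|\le a:=\sigma/d$. The inequality $|b+z|\le b+\mathrm{Re}\,z+|z|^2/(2b)$, valid for $b>0$, and the triangle inequality give
$$(\ln|\zeta|)^2\le|\zeta|+|\zeta|^{-1}-2=|y+1|+|y-1|-2\le\frac{a^2}2+\min\Bigl(2a,\frac{a^2}{2(1-\rho)}\Bigr)\le\frac6{d^2}.$$
In the last step, use the first term of the minimum if $\sqrt{1-\rho^2}\le1/d$, and the second otherwise. Also $|y-1|\le1-\rho+a\le\sigma^2$, so $|G|\le1+\sqrt2$. Thus $Q=O(A)$ on the disc.

Cauchy's estimates now give $p_s=O(Ad/\sigma)$ and $p_{ss}=O(Ad^2/\sigma^2)$. Polarisation bounds $p_{ss'}$ for $s,s'\in[0,1]^N$. Splitting into positive and negative parts extends both bounds to $[-1,1]^N$, which proves (3).

**Step 2: the first two cumulants.** Let $v(m)=\mathrm{Var}_m f$. This polynomial has total degree at most $2d$ and degree at most two in each variable. Differentiating $v(m)=\mathbb E_m[f^2]-f(m)^2$ gives
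$$v_j=2\,\mathrm{Cov}_m(f,f_j)-2m_j\mathbb E_m[f_j^2],\qquad v_{ii}=-2f_i^2.$$
Expansion in the orthogonal basis $\prod_{i\in S}(y_i-m_i)$ shows that
$$\mathrm{Cov}_m(f,f_j)=\int_0^1\sum_i(1-m_i^2)\,\mathbb E_m\bigl[f_i(y)f_{ij}(z)\bigr]\,d\lambda,\qquad z=\lambda y+(1-\lambda)m.$$
By concavity, $1-z_i^2\ge(1-\lambda)(1-m_i^2)$. By (F5), the integrand is therefore at most $dL^2\omega(m)/\sqrt{1-\lambda}$ in absolute value. Consequently,
$$|v_j(m)|\le4\beta L\,\omega(m)+2L^2\le4\beta L\sigma\,(1+\omega(m)/\sigma).$$
Apply (3) to $f_j$ and to $v_j$. At the points $\rho x$, this gives
$$\sum_i|f_{ij}|=O\Bigl(\frac\beta\sigma\Bigr),\quad\sum_i|f_{ijs}|=O\Bigl(\frac{d\beta}{\sigma^2}\Bigr),\quad\sum_i|v_{ij}|=O(\beta^2),\quad\sum_i|v_{ijs}|=O\Bigl(\frac{d\beta^2}\sigma\Bigr).\tag{4}$$

**Step 3: evolution identities.** Put $u(m)=\mathbb E_me^f$ and $F=\ln u$. Let $m^{\oplus i}$ be $m$ with its $i$-th coordinate negated. Define
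$$r^{(i)}=u(m^{\oplus i})/u(m)=1-2m_iF_i.$$
Changing one sign changes $e^f$ by a factor of at most $e^{2L}$. Hence $r^{(i)}\in[e^{-2L},e^{2L}]$ and $F_i=O(L)$. For a smooth function $V$, set
$$\mathcal KV(m)=-\sum_i\Bigl[m_iV_i(m)+\tfrac12r^{(i)}\bigl(V(m^{\oplus i})-V(m)\bigr)\Bigr].$$
The time derivative of $x\mapsto V(e^{-t}x)$ is then $\mathcal KV$ plus the action of a Markov generator with flip rates $r^{(i)}/2$. The maximum principle gives
$$\max_x|V(e^{-t}x)|\le\max_x|V(x)|+\int_0^t\max_x|\mathcal KV(e^{-t'}x)|\,dt'.\tag{5}$$

All formulas below are evaluated at $m=\rho x$. If $V$ has degree at most two in each variable, Taylor's formula gives
$$\mathcal KV=-\rho^2\sum_i\bigl(2F_iV_i+r^{(i)}V_{ii}\bigr).\tag{6}$$
For any $V$ and $W$,
$$\mathcal K(VW)=V\mathcal KW+W\mathcal KV-\tfrac12\sum_ir^{(i)}\bigl(V(m^{\oplus i})-V\bigr)\bigl(W(m^{\oplus i})-W\bigr).\tag{7}$$

Call $V$ a *quotient* if $V=w/u$ with $w$ multilinear. A direct calculation then gives $V(m^{\oplus i})-V(m)=-2m_iV_i/r^{(i)}$, and hence $\mathcal KV=0$. Moreover, $V_j=w_j/u-VF_j$, where $w_j/u$ and $F_j=u_j/u$ are again quotients. So (7) shows that, for quotients $V$ and $W$,
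$$\mathcal K(VW)=-2\rho^2\sum_i\frac{V_iW_i}{r^{(i)}},\qquad\mathcal K(V_j)=2\rho^2\sum_i\frac{F_{ij}V_i}{r^{(i)}}.\tag{8}$$

**Step 4: the Hessian of $F$.** At $t=0$, we have $r^{(i)}=e^{-2x_if_i}$ and hence $F_i=f_i+O(L^2)$. By (6) and (4),
$$\mathcal K(F_i-f_i)=2\rho^2\sum_kF_kf_{ik}=O(\rho^2L\beta/\sigma).$$
Thus (5) and (2) give $F_i-f_i=O(L\beta\sigma)$, and therefore also
$$F_i-r^{(i)}f_i=O(L\beta\sigma).\tag{9}$$

Let $R=F-f-v/2$ and $E(t)=\max_{x,j,s}|R_{js}(\rho x)|$. At $t=0$, multilinearity of $u$ gives, for $i\ne j$,
$$F_{ij}=\tfrac14x_ix_jr^{(i)}r^{(j)}\bigl(e^{4x_ix_jf_{ij}}-1\bigr)=f_{ij}(1+O(L)),\qquad F_{jj}=-F_j^2=O(L^2).$$
Here we used $|f_{ij}|\le L$. Since $\sigma(0)=1/d$, the bounds (4) give $E(0)=O(Ld\beta+L^2+\beta^2)=O(\beta^2)$.

Apply (8) to the quotient $F_s$, and apply (6) to $f_{js}+v_{js}/2$. With $v_{ii}=-2f_i^2$, this yields the exact identity
$$\mathcal K(R_{js})=2\rho^2\sum_i\Bigl[\frac{F_{ij}F_{is}}{r^{(i)}}-r^{(i)}f_{ij}f_{is}+\bigl(F_i-r^{(i)}f_i\bigr)f_{ijs}+\tfrac12F_iv_{ijs}\Bigr].$$
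Suppose that $E\le\beta$ on an initial interval of time. On this interval, the rows of $\nabla^2F-\nabla^2f$ have $\ell_1$-norm $O(\beta)$, and those of $\nabla^2F$ have $\ell_1$-norm $O(\beta/\sigma)$. Using (2), (4) and (9), we bound the sum as follows.

- The first two terms together contribute $O(L\beta^2/\sigma^2+\beta^2/\sigma)=O(\beta^2/\sigma)$.
- The third contributes $O(L\beta\sigma\cdot d\beta/\sigma^2)=O(\beta^3/\sigma)$.
- The fourth contributes $O(L\cdot d\beta^2/\sigma)=O(\beta^3/\sigma)$.

By (5) and (2), $E\le C\beta^2$ on the interval, with $C$ absolute. Choose $\beta_0\le1/(2C)$. Since $E$ is continuous, it can then never reach $\beta$. Hence, for all $t$ and $x$,
$$\|\nabla^2F(\rho x)\|_{\mathrm{op}}\le\max_j\sum_i|F_{ij}(\rho x)|=O(\beta/\sigma).\tag{10}$$

**Step 5: the gap.** Let $\mu\propto e^f$, and define the averages
$$\langle W\rangle_t=\frac1{2^Nu(0)}\sum_xu(\rho x)W(\rho x).$$
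Thus $\langle W\rangle_0=\mathbb E_\mu W$ and $\langle W\rangle_\infty=W(0)$. We have
$$u\,\mathcal KW=-\sum_im_i(uW)_i-\tfrac12\sum_i\bigl((uW)(m^{\oplus i})-(uW)(m)\bigr).$$
The last sum cancels when summed over $x$. Therefore $\frac d{dt}\langle W\rangle_t=\langle\mathcal KW\rangle_t$.

Given $\varphi$, take the quotient $V(m)=\mathbb E_m[\varphi e^f]/u(m)$. It equals $\varphi$ on $\{\pm1\}^N$ and $\mathbb E_\mu\varphi$ at the origin. By (8),
$$\mathrm{Var}_\mu\varphi=\langle V^2\rangle_0-\langle V^2\rangle_\infty=\int_0^\infty2\rho^2\Bigl\langle\sum_i\frac{V_i^2}{r^{(i)}}\Bigr\rangle_t\,dt.$$
By (7), $\mathcal K(V_j^2)\le2V_j\mathcal K(V_j)$. So (8) and (10) give
$$\frac d{dt}\langle|\nabla V|^2\rangle_t\le O(\rho^2\beta/\sigma)\,\langle|\nabla V|^2\rangle_t.$$
By (2), it follows that $\langle|\nabla V|^2\rangle_t\le e^{O(\beta)}\langle|\nabla V|^2\rangle_0$. At $t=0$, we have $V_i=r^{(i)}\varphi_i$, while $\mathrm{Var}_\mu(\varphi\mid x_{-i})=\varphi_i^2/\cosh^2f_i$. Since $\int_0^\infty2\rho^2\,dt=1$, we obtain $\mathrm{Var}_\mu\varphi\le e^{O(\beta)}\mathcal E_\mu(\varphi)$. Decreasing $\beta_0$ completes the proof. ∎

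### A.2 Proof of Lemma 4

Assume $n\ge3$. We describe the computation with real numbers. In Theorem 2, one first rounds the logarithms of the potentials to polynomially many bits, which changes $f$ and $\eta$ by exponentially small amounts.

Put $\|J\|=\max_{a,b}w^{ab}(J)$. This seminorm is the largest absolute value of an expression $J(a,a')-J(b,a')-J(a,b')+J(b,b')$, so it is invariant under transposition. Call $J$ *centred* if its rows and columns sum to zero. Centring does not change $w^{ab}$, and the entries of a centred matrix are bounded by $\|J\|$. By adjusting the unary terms, we may assume that all $J_{ik}$ are centred.

Consider a swap of $x_i=a$ and $x_j=b$. Its effect on $f$ lies in $[-\eta,\eta]$ and is a constant plus a sum of functions of single coordinates $x_k$. The oscillations of these functions add up, so
$$\sum_{k\ne i,j}w^{ab}(J_{ik}-J_{jk})\le2\eta.\tag{11}$$
In particular, $\sum_{k\ne i,j}\|J_{ik}-J_{jk}\|\le W_0:=q^2\eta$.

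**Step 1: removing the symmetric part.** Let $\bar J_k$ be the average of $J_{jk}$ over $j\ne k$, and let $\bar J$ be the average of the $\bar J_k$. Averaging the last inequality over $j$ gives $\sum_{k\ne i}\|J_{ik}-\bar J_k\|\le W_0$.

For distinct $j,k,l$, consecutive members of the sequence $J_{lk},J_{jk},J_{jl},J_{kl}$ differ by at most $W_0$. Hence
$$(n-1)\|\bar J_k-\bar J_l\|\le\sum_{j\ne k,l}\|J_{jk}-J_{jl}\|+\|J_{lk}-J_{kl}\|\le4W_0.$$
It follows that $\sum_{k\ne i}\|J_{ik}-\bar J\|\le5W_0$.

The matrix $\bar J$ is symmetric, so $\sum_{i<k}\bar J(x_i,x_k)$ depends only on the counts. Subtract it from $f$. Then (11) still holds, and
$$\sum_k\|J_{ik}\|\le W:=5W_0\quad\text{for all }i.$$
Swapping randvars $1$ and $i$ now shows that $\mathrm{osc}(h_i-h_1)=O(1)$. After subtracting the function $\sum_ih_1(x_i)$ of the counts, all unary terms have oscillation $O(1)$.

**Step 2: from $2\eta$ to $\eta$.** The bound (11) concerns two rows of interactions together. We show that each row uses only about half of it, apart from very small entries. Put $\xi=(4-\eta)/4$, so that $\eta+2\xi=4\alpha$. Fix $a,b$, and abbreviate $w_{ik}=w^{ab}(J_{ik})$ and $w_i(S)=\sum_{k\in S}w_{ik}$.

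Call $i$ *heavy* if $\sum_kw_{ik}>\eta+\xi$. For heavy $i$, let $t_i$ be the largest $t>0$ with $\sum_{k:w_{ik}\ge t}w_{ik}>\eta+\xi$, and let $S_i=\{k\mid w_{ik}\ge t_i\}\cup\{i\}$. Otherwise, put $t_i=0$. In both cases,
$$\sum_{k:w_{ik}>t_i}w_{ik}\le\eta+\xi.\tag{12}$$
For distinct heavy $i,j$, (11) and the identity $|y-z|=y+z-2\min(y,z)$ give
$$2\eta+w_{ij}+w_{ji}\ge\sum_{k\in S_i\cup S_j}|w_{ik}-w_{jk}|\ge2\eta+2\xi-2w_j(S_i)-2w_i(S_j).$$
Therefore $2\xi\le3(w_j(S_i)+w_i(S_j))$, which also holds for $i=j$.

Multiply by $t_it_j$, sum over all heavy $i,j$, and put $T=\sum_it_i$. For each $k$, we have $\sum_{i:k\in S_i}t_i\le t_k+\sum_iw_{ik}\le2W$. So
$$2\xi T^2\le6\sum_jt_j\sum_kw_{jk}\sum_{i:k\in S_i}t_i\le12W^2T.$$
Thus $T\le6W^2/\xi=O(1)$.

**Step 3: removing the small entries.** From now on, let $t_i$ be the maximum of the above thresholds over all $a,b$. Still $\sum_it_i=O(1)$. Let $n_i(s)$ count the triples $(k,a,b)$ with $w^{ab}(J_{ik})>s$. Then $\int_0^\infty n_i(s)\,ds\le q^2W$. So for a sufficiently large constant $C$, there is an $s_i\in[t_i,Ct_i]$ with
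$$s_in_i(s_i)\le q^2W/\ln C\le\xi/(2q).$$
It can be found among $t_i$ and the jump points of $n_i$.

For each ordered pair $(i,k)$, join the values $a,b$ if $w^{ab}(J_{ik})\le s_i$. Let $\pi_{ik}$ map each value to a fixed representative of its connected component. By the triangle inequality, $w^{a,\pi_{ik}(a)}(J_{ik})\le qs_i$. Let $J'_{ik}$ be the centred version of
$$(a,a')\mapsto J_{ik}\bigl(\pi_{ik}(a),\pi_{ki}(a')\bigr).$$
Then $w^{ab}(J'_{ik})$ vanishes if $w^{ab}(J_{ik})\le s_i$, and it is at most $w^{ab}(J_{ik})+2qs_i$ otherwise. By (12),
$$\sum_kw^{ab}(J'_{ik})\le\eta+\xi+2qs_in_i(s_i)\le4\alpha.$$
So $g_0=\sum_ih_i+\sum_{i<k}J'_{ik}$ has property 1.

Let $A$ be the symmetric $nq\times nq$ matrix with blocks $A_{ik}=J_{ik}-J'_{ik}$, so that $f=g_0+\frac12X^\top AX$. We have $\|A_{ik}\|\le2\|J_{ik}\|$. Replacing first the rows and then the columns by their representatives also gives $\|A_{ik}\|\le2q(s_i+s_k)$. Hence the absolute row sums of $A$ are $O(1)$, and
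$$\|A\|_F^2=O\Bigl(\sum_{i,k}\|J_{ik}\|(s_i+s_k)\Bigr)=O\Bigl(\sum_is_i\Bigr)=O(1).$$

**Step 4: refining the partition.** We combine the energy increment of Frieze and Kannan [26] with the level-set argument of Bilu and Linial [27]. For a partition $\mathcal P$, let $Q_{\mathcal P}$ average the coordinates $(i,a)$ over $i$ within each part. Put $A_{\mathcal P}=Q_{\mathcal P}AQ_{\mathcal P}$ and $B=A-A_{\mathcal P}$. Since $Q_{\mathcal P}$ is stochastic, the absolute row sums of $B$ are bounded by a constant $W_1$ independent of $\mathcal P$.

Start with $\mathcal P=\mathcal P_0$. An approximate eigenvector computation either certifies property 2 or yields a unit vector $y$ with $|y^\top By|\ge(1-\alpha)/8$. In the second case, consider the level sets $\{y>t\}$ and $\{y<-t\}$ for $t>0$. Let $\nu(t)$ be their total size, so that $\int_0^\infty2t\nu(t)\,dt=1$.

Suppose that $|\mathbf1_S^\top B\mathbf1_{S'}|\le\kappa\sqrt{|S||S'|}$ for all level sets $S,S'$. Writing $y=\int_0^\infty(\mathbf1_{y>t}-\mathbf1_{y<-t})\,dt$, we get, for every $\Theta\ge1$,
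$$|y^\top By|\le4\iint\min\Bigl\{\kappa\sqrt{\nu(s)\nu(t)},\ W_1\nu(\max(s,t))\Bigr\}\,ds\,dt\le2\kappa\Theta+\frac{4W_1}\Theta.$$
For the last step, use $\sqrt{\nu(s)\nu(t)}\le(\nu(s)+\nu(t))/2$ where $s/t\in[1/\Theta,\Theta]$, and use the second term of the minimum elsewhere. For a large constant $\Theta$ and then a small constant $\kappa>0$, this contradicts the choice of $y$.

So among the polynomially many pairs of level sets, we can find $S,S'$ that violate the supposed bound. Refine $\mathcal P$ by the $2q$ sets $\{i\mid(i,a)\in S\}$ and $\{i\mid(i,a)\in S'\}$, and call the result $\mathcal P'$. Then $\mathbf1_S^\top B\mathbf1_{S'}=\mathbf1_S^\top(A_{\mathcal P'}-A_{\mathcal P})\mathbf1_{S'}$. Since the maps $A\mapsto A_{\mathcal P}$ are nested orthogonal projections,
$$\|A_{\mathcal P'}\|_F^2-\|A_{\mathcal P}\|_F^2=\|A_{\mathcal P'}-A_{\mathcal P}\|_F^2\ge\kappa^2.$$
The process therefore stops after at most $\|A\|_F^2/\kappa^2=O(1)$ refinements, with $O(1)$ parts.

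At that point property 2 holds, and $X^\top A_{\mathcal P}X$ depends only on the count vector. Property 3 follows from the bounds on the $h_i$ and on the row sums of $J'$ and $B$. ∎

### A.3 Proof of Lemma 5

We use the Gaussian decomposition of Bauerschmidt and Bodineau [28]. Properties 1 and 2 of Lemma 4 are preserved under multiplication by $b$ and under restriction of the ranges, so we take $b=1$. Put $\Lambda=1/(1-\alpha)$.

Multiplying a distribution by $e^h$ and normalising moves it by at most $(\mathrm{osc}\,h)/4$ in total variation. By property 1 and (F1), every distribution $\nu_y\propto\exp(g_0+y\cdot X)$ has gap $1/\Lambda$. Applied to linear functions, this gives $\mathrm{Cov}_{\nu_y}(X)\preceq\Lambda I$.

Since $|X|^2=n$ is constant, we may replace $B$ by $B'=B+I/(4\Lambda)$, which satisfies $0\preceq B'\preceq I/(2\Lambda)$. Draw $x$ from the distribution $\mu$ of the lemma, and let $z$ be $\sqrt{B'}X$ plus an independent standard Gaussian vector. Given $z$, the law of $x$ is $\nu_{\theta+\sqrt{B'}z}$. The negative log-density of $z$ has Hessian
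$$I-\sqrt{B'}\,\mathrm{Cov}(X\mid z)\sqrt{B'}\succeq I/2.$$
For any $\varphi$, we have $\nabla_z\mathbb E[\varphi\mid z]=\sqrt{B'}\,\mathrm{Cov}(X,\varphi\mid z)$. By Cauchy–Schwarz, its squared norm is at most $\frac12\mathrm{Var}(\varphi\mid z)$. So (F4) gives $\mathrm{Var}\,\mathbb E[\varphi\mid z]\le\mathbb E\,\mathrm{Var}(\varphi\mid z)$, and
$$\mathrm{Var}_\mu\varphi\le2\,\mathbb E\,\mathrm{Var}(\varphi\mid z)\le2\Lambda\sum_i\mathbb E\,\mathrm{Var}(\varphi\mid x_{-i},z)\le2\Lambda\,\mathcal E_\mu(\varphi).\qquad∎$$

### A.4 Proof of Lemma 6

Write $\asymp$ for equality up to bounded positive factors. Let part $p$ have $n_p$ members. Let $a_p$ be a value with the largest target count in this part, so that $c_{p,a_p}\ge n_p/q$.

After the restriction of the ranges, $\mathbf c$ lies in the relative interior of the convex hull of the possible count vectors. Hence $\ln Z(\theta)-\theta\cdot\mathbf c$ has a minimiser with $\theta_{p,a_p}=0$ for all $p$. For this $\theta$, the distribution $\mu=\mu_\theta$ satisfies $\mathbb EN=\mathbf c$. By property 3 of Lemma 4, changing one randvar changes $g$ by $O(1)$. It follows that
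$$e^{\theta_{p,a}}\asymp c_{p,a}/c_{p,a_p}\asymp c_{p,a}/n_p,$$
so the entries of $\theta$ are $O(\ln n)$.

Put $\ell(\mathbf c')=1-\ln\mu(N=\mathbf c')$. Lemma 5 gives $\mathrm{Var}\,N_{p,a}=O(c_{p,a})$. By Chebyshev's inequality, with probability at least $1/2$ the count vector lies in the box
$$|c'_{p,a}-c_{p,a}|\le C\sqrt{c_{p,a}}\quad\text{for all }p\text{ and all }a\ne a_p,$$
where $C=O(1)$. There are only $n^{O(1)}$ count vectors, so the box contains some $\mathbf c^0$ with $\ell(\mathbf c^0)=O(\ln n)$. We move from $\mathbf c^0$ to $\mathbf c$ and show that $\ell$ grows only by a bounded factor.

Fix $p$ and $a\ne a_p$, and put $s=c_{p,a}\ge1$. Let $\mathbf c'$ and $\mathbf c''$ be count vectors in the box such that $\mathbf c''$ arises from $\mathbf c'$ by changing one value in part $p$ from $a_p$ to $a$. Define
$$Y(x)=\sum_{i\in p:\,x_i=a_p}\frac{\mu(x^{i\to a})}{\mu(x)},$$
where $x^{i\to a}$ is $x$ with $x_i$ replaced by $a$. Double counting gives
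$$\mathbb EY=\mathbb EN_{p,a}=s,\qquad\frac{\mu(N=\mathbf c'')}{\mu(N=\mathbf c')}=\frac{\mathbb E[Y\mid N=\mathbf c']}{c'_{p,a}+1}.\tag{13}$$

Every summand of $Y$ is $\asymp s/n_p$. On the event $N=\mathbf c'$, the number of summands is at least $\max(1,n_p/q-O(\sqrt{n_p}))\asymp n_p$. Likewise, $c'_{p,a}+1\asymp s$. So the numerator and the denominator on the right of (13) are both $\asymp s$. In particular, $|\ell(\mathbf c'')-\ell(\mathbf c')|=O(1)$, and hence $\ell(\mathbf c'')\asymp\ell(\mathbf c')$.

Let $b_{ik}$ be the maximum absolute value of the pair term of $g$ on $\{i,k\}$. Changing $x_k$ changes $Y$ by at most
$$L_k=O(s/n_p)\Bigl(\mathbf1_{k\in p}+\sum_{i\in p}b_{ik}\Bigr).$$
By property 3, the brackets are $O(1)$ and their sum over $k$ is $O(n_p)$. Thus $\sum_kL_k^2=O(s^2/n_p)=O(s)$. Lemma 5, (F3) and Jensen's inequality on the event $N=\mathbf c'$ now give
$$\bigl|\mathbb E[Y\mid N=\mathbf c']-s\bigr|=O\bigl(\sqrt s\,\ell(\mathbf c')\bigr).$$
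Also $|c'_{p,a}+1-s|=O(\sqrt s)$. Substituting both bounds into (13) yields
$$|\ell(\mathbf c'')-\ell(\mathbf c')|=O(1/\sqrt s)\cdot\min\{\ell(\mathbf c'),\ell(\mathbf c'')\}.$$
So a step in either direction multiplies $\ell$ by at most $1+O(1/\sqrt s)$.

Walk from $\mathbf c^0$ to $\mathbf c$ by such steps, first lowering the counts that are too large and then raising those that are too small. The walk stays in the box, and all counts stay non-negative. For each of the $O(1)$ pairs $(p,a)$, it makes $O(\sqrt{c_{p,a}})$ steps. Hence $\ell(\mathbf c)=O(\ell(\mathbf c^0))=O(\ln n)$, as required. ∎
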